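# THE PRICE OF RECURSION: INFERENTIAL MEMORY FOR PROCESSES OF FINITE PREDICTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An encoder that sees the entire past can summarize it by quantizing the predictive state. A continual predictor must compute each summary from the previous summary and one new symbol. How many additional bits does this cost? We answer the question under logarithmic loss for known stationary finite-alphabet processes whose predictive states lie in a $D$-dimensional affine space. The class contains every stationary hidden Markov model with $D+1$ states, with no positivity or mixing assumption. Let $\Delta\le1/16$ be the permitted excess loss, and let $\ell$ be a context length at which the best window predictor has excess loss at most $\Delta/4$. (i) Theorem 1 shows that, for every such process, recursion costs at most $\frac D2\log_2\ell+O_D(\log\log(\ell/\Delta))$ bits, provided the predictor may use either a clock or randomization. (ii) Theorem 2 shows that, for every $D$ and $2\le\ell\le1/\Delta$, some hidden Markov model forces this cost up to $O_D(\sqrt{\log\ell}+\log\log(1/\Delta))$, even when both resources are allowed. (iii) Theorem 3 removes both resources, with $\Delta/4$ replaced by $c_D\Delta$. The further cost is $\log_2\min\{\ell,\lambda\ln(1/\Delta)\}+O_D(1)$ bits, where $\lambda$ is the first length at which no word has conditional probability above $1/2$. (iv) Theorem 4 concludes that, for each fixed process in the class, deterministic time-invariant automata match optimal quantization of the predictive state within $O(\log\log(1/\Delta))$ bits.

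## 1 INTRODUCTION

Anonymous (2027) introduced *predictive memory complexity*, the number of persistent bits needed to predict a process to a given accuracy. For a fully observed scalar autoregression, that paper reduces the problem exactly to quantization. Under partial observability the reduction fails, because the nearest codeword to the next belief need not be computable from the current codeword.

For a binary hidden Markov chain, its Theorem 3 therefore gives three separate bounds. The lower bound comes from an oracle that quantizes the exact belief. One upper bound comes from storing a window of observations, and the other from rounding the belief on a grid. The paper leaves open whether the oracle can be matched, and its guarantees deteriorate as the hidden chain slows down.

We show that these three ingredients belong in a single inequality. Let $B_{\rm rep}$ be the oracle's memory, $\ell$ the length of a sufficient window, and $D$ the dimension of the set of beliefs. Then the optimal recursive memory $B^\star$ satisfies

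$$B_{\rm rep}\;\le\;B^\star\;\le\;B_{\rm rep}+\frac D2\log_2\ell+\text{lower-order terms}.$$

This holds under logarithmic loss for each stationary finite-alphabet process of finite predictive dimension. The constants depend only on $D$. The results proceed in three steps.

1). Theorems 1 and 2 prove the inequality for predictors with a clock or randomization. They also show that its leading term is attained in the worst case throughout the range $\ell\le1/\Delta$.

2). Theorem 3 uses the observations themselves as the source of randomness, and bounds the extra memory needed by deterministic time-invariant automata.

3). Theorem 4 fixes the process and lets $\Delta\downarrow0$. In this limit, recursion, clocks and randomization each change the memory by only $O(\log\log(1/\Delta))$ bits.

## 2 Related Work

**Quantized predictive states.** Predictive-state representations describe a process by conditional laws of its future (Littman et al., 2001). Marzen & Crutchfield (2017) bound the number of nearly sufficient features of the past through fractal dimensions of the belief distribution. Their features need not admit a recursive update. Theorem 4 shows that the optimal feature count nevertheless determines recursive memory up to a doubly logarithmic term. Kartowsky & Tal (2019) establish the optimal power law for quantizing a single channel output, which is the one-shot counterpart of Corollary 1.

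**Rounded filters and finite windows.** The standard analysis of an approximate filter uses contraction to absorb rounding errors (Boyen & Koller, 1998). The closest work on memory is Feng & Meng (2026). For an $n$-state model with positive transitions and contraction coefficient $\kappa$, their grids contain a factor $(1-\kappa)^{-(n-1)}$. They determine the order of memory for positive two-state models, and they separate describing from maintaining a moving-window count. Our upper bound needs no contraction and is measured against each process's own optimal quantizer. Mixing-free guarantees for window predictors are due to Sharan et al. (2018), with continuous-state extensions by Park & Tu (2026).

**Memory lower bounds and randomization.** Hellman & Cover (1971) show that randomization can save memory in hypothesis testing. Leighton & Rivest (1986) use the data in place of coins in finite-memory estimation. Braverman et al. (2020) prove that approximating the majority of $n$ random bits takes $\Omega(\log n)$ bits. Theorem 2 rests on a related obstruction and identifies the leading coefficient for prediction in every dimension.

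**Borrowed techniques.** The covering lemma follows Dudley's (1974) approximation of convex bodies. Replacing a controller node by a mixture of other nodes appears in Poupart & Boutilier (2003). The derandomization is a finite analogue of purification (Dvoretzky et al., 1951). The converse sums entropy over scales, as in Hochman & Shmerkin (2012). The auxiliary forgetting estimate in Appendix D adapts the exterior-square argument of Benoist et al. (2019); Travers (2014) proved such an estimate for path-mergeable models.

## 3 The Price of Recursion: Problem Formulation

Let $(Y_t)_{t\in\mathbb Z}$ be a known stationary process on a finite alphabet $A$, and let $\mathcal F_t=\sigma(Y_s:s\le t)$. Losses and entropies are in nats, and memory is in bits. Put

$$h_\ell=H(Y_1\mid Y_{-\ell+1}^0),\qquad h=H(Y_1\mid\mathcal F_0).$$

Thus $h_\ell-h$ is the excess loss of the best predictor that uses the last $\ell$ symbols. Throughout, $0<\Delta\le1/16$.

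### 3.1 How Much Memory Does a Recursive Predictor Use?

We adopt the resource model of Anonymous (2027). A predictor starts from a fixed $S_0$, updates

$$S_t=U_t(S_{t-1},Y_t,\xi_t)\in\mathcal S,$$

and announces a distribution $g_t(S_t)$ on $A$. The *coins* $\xi_t$ are independent of one another and of the source. Dependence of $U_t$ or $g_t$ on $t$ is called a *clock*. Read-only tables are not charged. The excess loss is

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[-\ln g_t(S_t)(Y_{t+1})\big]-h.$$

Let $B^\star(\Delta)$ be the least value of $\log_2|\mathcal S|$ among predictors with excess loss at most $\Delta$. Let $B_{\rm det}(\Delta)$ be the same quantity for predictors with neither a clock nor coins.

### 3.2 How Much Memory Does an Oracle Use?

The *predictive state* $p_t$ is the conditional law of $Y_{t+1}^\infty$ given $\mathcal F_t$. An oracle sees $p_0$ and selects a codeword with which to predict the next $m$ symbols. Writing $\mathrm{KL}_m$ for divergence between laws on $A^m$, define

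$$B_m(\Delta)=\min\Big\{\log_2|\mathcal Q|:\ \mathbb E\min_{q\in\mathcal Q}\mathrm{KL}_m(p_0\|q)\le m\Delta\Big\},\qquad B_{\rm rep}(\Delta)=\sup_{m\ge1}B_m(\Delta).$$

The case $m=1$ is the logarithmic-loss version of the oracle in Anonymous (2027). We call $B^\star-B_{\rm rep}$ the *price of recursion*.

The process has *predictive dimension at most $D$* if $p_0$ lies almost surely in a compact convex set $\mathcal M$ of laws with affine dimension at most $D$. For a hidden Markov model with $D+1$ states, $\mathcal M$ is the image of the belief simplex. Linear predictive-state representations of rank $D+1$ also qualify.

We take $D\ge1$. Constants $c,C>0$ may change from line to line and depend only on $D$, except in statements about a fixed process.

## 4 Theory

### 4.1 An Upper Bound for Every Process of Finite Predictive Dimension

**Theorem 1 (Price of recursion).** Let the predictive dimension be at most $D$, and let $\ell\ge2$ satisfy $h_\ell-h\le\Delta/4$. Then

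$$B_{\rm rep}(\Delta)\le B^\star(\Delta)\le B_\ell(\Delta)+\frac D2\log_2(\ell\ln\ell)+\log_2\ln\Big(2+\frac1{\ell\Delta}\Big)+C.\tag{1}$$

The upper bound is attained by a predictor with coins and no clock, and also by one with a clock and no coins.

Since $B_\ell\le B_{\rm rep}$, inequality (1) bounds the price of recursion. The proof first surrounds each oracle codeword with about $\ell^{D/2}$ new codewords at every dyadic distance. The minimax theorem then turns this cover into a rounding rule that works without knowledge of the true belief. Finally, a potential that weights distant forecasts slightly more than immediate ones absorbs the rounding error.

**Corollary 1 (Uniformity over the dynamics).** Every process of predictive dimension at most $D$ satisfies

$$B^\star(\Delta)\le\frac D2\log_2\big(\Delta^{-1}\ln\Delta^{-1}\big)+C.$$

For hidden Markov models with $D+1$ states, $B^\star(\Delta)\le\frac D2\log_2(1/\Delta)+C$.

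By Pinsker's inequality, the binary chain of Anonymous (2027) therefore has excess Brier risk at most $C4^{-B}$ with $B$ bits. The constant is absolute, however slowly the chain switches and however noisy the observations are.

### 4.2 A Matching Lower Bound

**Theorem 2 (The price is attained).** For every $D\ge1$ and every integer $2\le\ell\le1/\Delta$, there is a stationary hidden Markov model with at most $D+1$ states such that $h_\ell-h\le\Delta/4$ and

$$B^\star(\Delta)-B_{\rm rep}(\Delta)\ge\frac D2\log_2\ell-C\Big(\sqrt{\ln\ell}+\ln\ln\frac1\Delta\Big).\tag{2}$$

Its finite alphabet may depend on $D$, $\ell$ and $\Delta$.

The example has weak observations and slow switching. An accurate predictor can discard only $j\Delta$ nats of predictive information in $j$ steps. Its own belief must therefore follow the fluctuations of the data on every time scale, and each scale adds to the entropy of its state.

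### 4.3 Predictors with Neither a Clock nor Coins

Let $\lambda$ be the least length at which, almost surely, every word has $p_0$-probability at most $1/2$. Set $\lambda=\infty$ if there is no such length.

**Theorem 3 (Deterministic automata).** There is $c_D\in(0,1/4]$ with the following property. If the predictive dimension is at most $D$, $\ell\ge2$, and $h_\ell-h\le c_D\Delta$, then $B_{\rm det}(\Delta)$ is at most the right side of (1) plus

$$\log_2\min\{\ell,\ \lambda\ln(1/\Delta)\}+C.$$

The sources constructed for Theorem 2 satisfy this hypothesis with $\lambda=1$. For bounded $\lambda$, the coefficient $D/2$ is thus optimal for deterministic automata as well. For nearly deterministic sources, some additional term is necessary.

**Proposition 1 (Coins can halve the memory).** There are two-state hidden Markov models, with emissions on transitions, and associated tolerances $\Delta\to0$ such that

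$$B_{\rm rep}(\Delta)\le C,\qquad B^\star(\Delta)\le\tfrac12\log_2(1/\Delta)+C,\qquad B_{\rm det}(\Delta)\ge\log_2(1/\Delta)-C.$$

### 4.4 Fixed Processes at High Accuracy

Following Marzen & Crutchfield (2017), let $B_{\rm feat}(\Delta)$ be the least $\log_2K$ for which some $K$-valued function $S$ of the past satisfies $I(Y_{-\infty}^0;Y_1^\infty\mid S)\le\Delta$.

**Theorem 4 (Memory reduces to quantization).** Fix a stationary finite-alphabet process of finite predictive dimension. As $\Delta\downarrow0$, the four quantities

$$B_{\rm feat}(\Delta),\quad B_{\rm rep}(\Delta),\quad B^\star(\Delta),\quad B_{\rm det}(\Delta)$$

differ by $O(\ln\ln(1/\Delta))$. The implied constant depends on the process.

The proof also answers the realizability question for each fixed binary chain of Anonymous (2027), up to logarithmic factors. There the belief stays away from $0$ and $1$ and is affine in the Bayes forecast $\theta$. The divergence between two future laws is consequently $O((\theta-\theta')^2)$. If $K$ points quantize $\theta$ with mean squared error $\Delta$, then $B_\ell(\Delta)\le\log_2K$ once $\ell$ exceeds a constant. Theorem 3 with $\ell=O(\ln(1/\Delta))$ now gives a deterministic automaton with $K\operatorname{polylog}(1/\Delta)$ states and excess Brier risk at most $\Delta$.

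## 5 Implications for Continual World Models

For sources of finite predictive dimension, the two roles of memory can be budgeted separately. Representational memory depends on the distribution of predictive states, including any fractal structure. Maintaining that representation costs, to leading order, at most half a bit per predictive dimension for each doubling of the relevant context.

The second cost can dominate. When $\ell$ is of order $1/\Delta$, the sources of Theorem 2 have $B_{\rm rep}=o(\log(1/\Delta))$ and $B^\star\sim\frac D2\log_2(1/\Delta)$. Compressing a model's state once and measuring the resulting loss can therefore greatly underestimate the memory needed for continual operation. For a fixed source at sufficiently high accuracy, Theorem 4 shows that optimal one-time compression does give the right answer up to a doubly logarithmic term.

## 6 Conclusion

Under logarithmic loss, the worst-case price of recursion at predictive dimension $D$ and context length $\ell$ is $\frac D2\log_2\ell$, up to the error terms in (1) and (2). The results concern known stationary sources and do not bound the computation needed to build the predictors. The optimal price for deterministic time-invariant automata remains undetermined when $\lambda$ is large, because Theorem 3 and Proposition 1 do not match there.

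## A Proofs for the Upper Bound

**Conventions.** Write $\rho^2(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. The Hellinger distance $\rho$ is a metric. Its square is at most $2$ and is convex in each argument. We use

$$\rho^2\le\mathrm{KL}\le\chi^2,\qquad \chi^2(p\|q)\le4b\,\rho^2(p,q)\quad\text{if }p\le bq.\tag{3}$$

Let $N$ be a compact convex set of probability vectors of dimension at most $D$. By John's (1948) theorem, its affine hull has Euclidean coordinates in which $N$ contains the unit ball about some point $z$ and lies in the concentric ball of radius $D$. We call $z$ the *center* of $N$. Each function $p\mapsto p(w)$ is affine and nonnegative on $N$, so its gradient has norm at most $z(w)$. Hence

$$p\le(D+1)z\qquad\text{for all }p\in N.\tag{4}$$

Let $\mathcal M_\ell$ be the set of marginals on $A^\ell$ of laws in $\mathcal M$. When $p_t$ is compared with a law on $A^\ell$, its marginal is understood.

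### A.1 Refining an Oracle Codebook

**Lemma 1 (Local cover).** Let $N$ be as above, with $\rho^2$-diameter at most $r$, and let $0<\eta\le1/2$. There is a set of at most $C(\eta^{-1}\ln\eta^{-1})^{D/2}$ points of $N$ such that each $p\in N$ has a point $a$ in the set with

$$\mathrm{KL}(p\|a)\le\eta r,\qquad p\le(D+1)a.$$

For the full simplex on $D+1$ symbols, $C\eta^{-D/2}$ points suffice.

*Proof.* It is enough to cover $N$ by the stated number of Hellinger balls of squared radius $4\eta r$. Indeed, each ball meets $N$ in a compact convex set. By (3) and (4), the center of that set satisfies the conclusion with $C\eta r$ in place of $\eta r$, and we rescale $\eta$. For the full simplex, such a cover follows by mapping $p$ to $\sqrt p$ on the unit $D$-sphere.

In general, discard the coordinates where $z$ vanishes, and put $N'=(1-\eta)N+\eta z$ and $L=\ln(1/\eta)$. By convexity, every point of $N$ is within squared Hellinger distance $\eta r$ of $N'$.

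Let $f(p)=\mathrm{KL}(p\|z)$. For $p\in N'$ and a unit vector $v$ in John's coordinates,

$$|\partial_vf(p)|=\Big|\sum_wv(w)\ln\frac{p(w)}{z(w)}\Big|\le\Big(\sum_w\frac{v(w)^2}{z(w)}\Big)^{1/2}\Big(\sum_wz(w)\ln^2\frac{p(w)}{z(w)}\Big)^{1/2}\le CLr.$$

The first sum in the product equals $\chi^2(z+v\|z)\le Cr$. The second is at most $CL^2r$, because $p/z\ge\eta$ and $|\ln x|\le CL|\sqrt x-1|$ for $x\ge\eta$.

The map $u(p)=p-z+\nabla f(p)/(Lr)$ therefore sends $N'$ into a ball of radius $C$. Moreover,

$$\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\langle p-p',\nabla f(p)-\nabla f(p')\rangle\le\frac{Lr}4|u(p)-u(p')|^2.$$

Take a $\sqrt{\eta/L}$-net inside $u(N')$. It has at most $C(L/\eta)^{D/2}$ points, whose preimages cover $N'$ to squared Hellinger distance $\eta r$. The triangle inequality gives the required cover of $N$. □

**Lemma 2 (Refinement).** Let $\mathcal Q$ be a finite set of laws on $A^\ell$, and put $\psi(p)=\min_{q\in\mathcal Q}\rho^2(p,q)$. For $r>0$ and $0<\eta\le1/2$, there is a set $\mathcal C$ of strictly positive laws with

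$$|\mathcal C|\le C|\mathcal Q|\,\ln(2+1/r)\,(\eta^{-1}\ln\eta^{-1})^{D/2}\tag{5}$$

such that every $p\in\mathcal M_\ell$ has an $a\in\mathcal C$ satisfying

$$\mathrm{KL}(p\|a)\le\eta(\psi(p)+r),\qquad p\le2(D+1)a.\tag{6}$$

*Proof.* Apply Lemma 1, with $\eta/16$, to each nonempty set

$$\{p\in\mathcal M_\ell:\rho^2(p,q)\le2^ir\},\qquad q\in\mathcal Q,$$

for $i=0,1,\dots$ up to the first index with $2^ir\ge2$. Every $p$ belongs to one such set of squared diameter at most $8(\psi(p)+r)$. Mix the resulting codewords with a sufficiently small multiple of the uniform law. This makes them positive and increases each divergence by at most $\eta r/2$. □

### A.2 Rounding without Knowing the Belief

Let $\mathcal Q$ attain $B_\ell(\Delta)$, so that $\mathbb E\psi(p_0)\le\ell\Delta$. Take $r=\ell\Delta$ and $0<\eta\le1/(24\ell)$, and construct $\mathcal C$ by Lemma 2. The triangle inequality gives, for all laws $p,a$,

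$$\psi(p)\le2\psi(a)+2\rho^2(p,a).\tag{7}$$

For strictly positive $a$, define

$$d_j(p,a)=\mathbb E_{W\sim p}\ln\frac{p(W_{j+1}\mid W_1^j)}{a(W_{j+1}\mid W_1^j)},\qquad V(p,a)=\sum_{j=0}^{\ell-1}\Big(1+\frac j\ell\Big)d_j(p,a).$$

Each $d_j$ is nonnegative, and the $d_j$ sum to $\mathrm{KL}(p\|a)$. Thus $\mathrm{KL}\le V\le2\mathrm{KL}$. The difference $V(p,a')-V(p,a)$ is linear in $p$, since the entropy terms cancel.

**Lemma 3 (Rounding).** For each strictly positive law $a$ on $A^\ell$, there is a random $a'\in\mathcal C$ such that, simultaneously for all $p\in\mathcal M_\ell$,

$$\mathbb EV(p,a')\le V(p,a)+\frac1\ell\mathrm{KL}(p\|a)+8\eta\psi(p)+2\eta r.\tag{8}$$

*Proof.* By (6), (7) and $4\eta\le1$, every $p\in\mathcal M_\ell$ satisfies

$$\min_{a'\in\mathcal C}\big[V(p,a')-V(p,a)\big]\le2\eta(\psi(p)+r)-\rho^2(p,a)\le4\eta\psi(a)+2\eta r.$$

The bracket is linear in $p$, and $\mathcal M_\ell$ is compact and convex. The minimax theorem supplies one distribution on $\mathcal C$ under which the expected bracket obeys the last bound for all $p$. Apply (7) with $p$ and $a$ exchanged, and use $8\eta\rho^2\le\mathrm{KL}/\ell$. □

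### A.3 Proof of Theorem 1

*Lower bound.* Fix $m$ and a $K$-state predictor with excess loss at most $\Delta$. Define a law $q_{t,s}$ on $A^m$ as follows. Its conditional distribution after a word $w$ is the forecast obtained by starting in state $s$ at time $t$, feeding in $w$, and averaging over the coins.

By Jensen's inequality, $\mathbb E\,\mathrm{KL}_m(p_t\|q_{t,S_t})$ is at most the predictor's total excess loss at times $t,\dots,t+m-1$. Average over $t$ and use stationarity. The infimum of the oracle distortion over $K$-point codebooks is then at most $m\Delta$. It is attained, by compactness and lower semicontinuity. Hence $B_m(\Delta)\le\log_2K$.

*Upper bound.* By slightly smoothing the optimal window predictor, choose a strictly positive kernel $\omega$ from $A^\ell$ to $A$ such that

$$\kappa_t:=\mathrm{KL}\big(\Pr(Y_{t+1}\in\cdot\mid\mathcal F_t)\,\big\|\,\omega(\cdot\mid Y_{t-\ell+1}^t)\big)$$

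has mean at most $h_\ell-h+\eta r$. For $a\in\mathcal C$ and $y\in A$, define the updated law

$$a^y(w_1^\ell)=\frac{a(yw_1^{\ell-1})}{a(y)}\,\omega(w_\ell\mid yw_1^{\ell-1}).$$

Given $\mathcal F_t$, the mean of $d_j(p_{t+1},a^{Y_{t+1}})$ equals $d_{j+1}(p_t,a)$ for $j<\ell-1$. For $j=\ell-1$, it equals $\mathbb E[\kappa_{t+\ell}\mid\mathcal F_t]$. Summing with weights $1+(j+1)/\ell$ gives the identity

$$d_0(p_t,a)+\mathbb E\Big[V(p_{t+1},a^{Y_{t+1}})+\frac1\ell\mathrm{KL}(p_{t+1}\|a^{Y_{t+1}})\,\Big|\,\mathcal F_t\Big]=V(p_t,a)+2\mathbb E[\kappa_{t+\ell}\mid\mathcal F_t].$$

Let $R_y(a,\cdot)$ be the distribution that Lemma 3 assigns to $a^y$. Combining the identity with (8), almost surely and for all $a\in\mathcal C$,

$$d_0(p_t,a)+\mathbb E\Big[\sum_{a'}R_{Y_{t+1}}(a,a')V(p_{t+1},a')\,\Big|\,\mathcal F_t\Big]\le V(p_t,a)+G_t,\tag{9}$$

where

$$G_t=\mathbb E\big[2\kappa_{t+\ell}+8\eta\psi(p_{t+1})\mid\mathcal F_t\big]+2\eta r,\qquad \mathbb EG_t\le2(h_\ell-h)+12\eta\ell\Delta.\tag{10}$$

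Use $\mathcal C$ as the state space and $R_y$ as the transition kernel. In state $a$, announce the first marginal of $a$. The conditional excess loss is $d_0(p_t,a)$. Since $V$ is bounded on $\mathcal M_\ell\times\mathcal C$, summing (9) bounds the long-run excess by $\mathbb EG_0$. With $\eta=1/(24\ell)$ this is at most $\Delta$, and (5) gives (1).

To use a clock instead of coins, proceed inductively in $t$. Choose $U_{t+1}(a,y)$ to minimize $\mathbb E[V(p_{t+1},a')\mid S_t=a,Y_{t+1}=y]$ over $a'\in\mathcal C$. The expectation of (9) remains valid with this choice. □

### A.4 Proof of Corollary 1

Let $z$ be the center of $\mathcal M_\ell$. By (4),

$$\ell(h_\ell-h)\le I(Y_{-\infty}^0;Y_1^\ell)\le\mathbb E\,\mathrm{KL}_\ell(p_0\|z)\le\ln(D+1).$$

For $\ell=\lceil4\ln(D+1)/\Delta\rceil$, Theorem 1 applies with $B_\ell(\Delta)=0$. This proves the first assertion.

For a hidden Markov model, use the simplex case of Lemma 1 to cover all beliefs to divergence $\Delta/48$ with $C\Delta^{-D/2}$ points. After smoothing, their future laws satisfy (6) with $\psi\equiv0$ and $\eta r=\Delta/24$, by data processing. The proof of Theorem 1 applies to this codebook. □

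## B Proofs for the Matching Lower Bound

### B.1 The Source

Put $M=\lceil e^{\sqrt{\ln\ell}}\rceil$, and let $k$ be the largest integer with $M^{2k+2}\ln(1/\Delta)\le\ell$. If $k<1$, or if $\ell$ is below a constant depending on $D$, the right side of (2) is nonpositive for suitable $C$. Independent fair bits then prove the theorem. Otherwise set

$$\beta=M^{-k},\qquad N=\lfloor\beta/\sqrt\Delta\rfloor\ge M.$$

We may assume that $\beta$ is small and $M$ is large in terms of $D$.

The hidden state $Z_t\in\{0,\dots,D\}$ is redrawn uniformly with probability $\beta^2$ at each step, and is otherwise unchanged. The alphabet is $A=\{-1,-1+2/N,\dots,1\}^D$. Append to each $y\in A$ the coordinate $y_0=-D^{-1}\sum_{z=1}^Dy_z$, and set

$$\Pr(Y_t=y\mid Z_t=z)=\frac{1+\beta y_z}{|A|}.$$

In particular, $\lambda=1$. A *belief* $b$ is a law of the next hidden state, and $P_b$ denotes the resulting future law. Write $b_{\min}=\min_zb(z)$. One filter step consists of

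$$b^+(z)=\frac{b(z)(1+\beta y_z)}{1+\beta\langle b,y\rangle},\qquad b'=(1-\beta^2)b^++\frac{\beta^2}{D+1}\mathbf 1.\tag{11}$$

**Lemma 4 (Properties of the source).**

(a) $h_\ell-h\le c_D\Delta$ and $B_{\rm rep}(\Delta)\le D\log_2N+C$.

(b) With $m=\beta^{-2}$, all beliefs satisfy $|b-\tilde b|^2\le C\,\mathrm{KL}_m(P_b\|P_{\tilde b})$.

(c) The infinite-past belief $\pi_t$ satisfies $\mathbb E[1/\pi_t(z)]\le C$ for every $z$.

*Proof.* (a) The next-symbol laws of two beliefs have divergence at most $C\beta^2|b-\tilde b|^2\le C\beta^2\mathrm{KL}(b\|\tilde b)$. Under $P_b$, the Bayes step does not increase the expected divergence between the beliefs. By convexity, the redraw multiplies it by at most $1-\beta^2$. The expected divergence between the forecasts after $j$ steps is therefore at most

$$C\beta^2(1-\beta^2)^j\,\mathrm{KL}(b\|\tilde b).$$

Taking $\tilde b$ uniform gives $h_\ell-h\le C\Delta^{M^2}\le c_D\Delta$. Covering the simplex to divergence $c\Delta/\beta^2$ by Lemma 1 gives $CN^D$ codewords that serve every horizon.

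(b) Consider $W=\beta\sum_{i=1}^mY_i\in\mathbb R^D$. Given the hidden path, the observations are independent and bounded, with means $O(\beta)$. Thus $\mathbb E_b|W|^2\le C$.

Let $v=b-\tilde b$, and let $\sigma^2\ge1/3$ be the variance of one coordinate of a uniform element of $A$. For $1\le z\le D$,

$$\mathbb E_bW_z-\mathbb E_{\tilde b}W_z=\sigma^2\big(1-(1-\beta^2)^m\big)\Big(v_z+\frac1D\sum_{i=1}^Dv_i\Big).$$

This vector has norm at least $c|v|$. By Cauchy–Schwarz, its squared norm is at most $2\rho^2(P_b,P_{\tilde b})(\mathbb E_b|W|^2+\mathbb E_{\tilde b}|W|^2)$, with $\rho$ taken on $A^m$. Now use (3).

(c) The Bayes step changes $\mathbb E\ln\pi_t(z)$ by minus the expected divergence from the forecast to the emission law of $z$. This change is at least $-C\beta^2$. For the redraw, $\ln x\ge1-1/x$ gives

$$\ln\frac{\pi_{t+1}(z)}{\pi_t^+(z)}\ge\beta^2\Big(\frac1{(D+1)\pi_{t+1}(z)}-2\Big).$$

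The two expected changes sum to zero by stationarity, which proves the claim. □

### B.2 An Accurate Predictor Follows the Filter Locally

Fix a $K$-state predictor with excess loss at most $\Delta$, allowing both a clock and coins. Define

$$\mathcal G_{t,j}=\sigma(S_{t-j},Y_{t-j+1}^t),\qquad b_{t,j}=\Pr(Z_{t+1}\in\cdot\mid\mathcal G_{t,j}),\qquad b_t=b_{t,0}.$$

Thus $b_t$ takes at most $K$ values, and $b_{t,j}$ is obtained by running (11) for $j$ steps from $b_{t-j}$. Since $b_t=\mathbb E[\pi_t\mid S_t]$, Jensen's inequality and Lemma 4(c) give

$$\mathbb E\ln\big(1/(b_t)_{\min}\big)\le C.\tag{12}$$

An overline denotes a limiting time average. We take all such limits along one subsequence on which the averages of the finitely many bounded sequences used below converge.

**Lemma 5 (Linear accumulation of error).** For $1\le j\le\beta^{-2}$,

$$\overline{\mathbb E|b_t-b_{t,j}|^2}\le Cj\Delta.$$

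*Proof.* Put $e_{t,j}=H(Y_{t+1}\mid\mathcal G_{t,j})-h$. The state $S_t$ is computed from $\mathcal G_{t,j}$ and independent coins. Therefore $0\le e_{t,j}\le e_{t,0}$, and $0\le\bar e_j\le\Delta$.

Let $F=Y_{t+1}^{t+m}$, with $m=\beta^{-2}$. The same conditional independence and the chain rule yield

$$\mathbb E\,\mathrm{KL}_m(P_{b_{t,j}}\|P_{b_t})=H(F\mid S_t)-H(F\mid\mathcal G_{t,j})=\sum_{i=0}^{m-1}(e_{t+i,i}-e_{t+i,i+j}).$$

The time average of the last sum telescopes to

$$\sum_{i=0}^{j-1}\bar e_i-\sum_{i=m}^{m+j-1}\bar e_i\le j\Delta.$$

Apply Lemma 4(b). □

Each emission law dominates $1-\beta$ times the uniform law. We can therefore realize the source with independent uniform variables $\zeta_i\in A$, independent of the hidden chain, such that $Y_i=\zeta_i$ outside independent events of probability $\beta$.

Write $\Sigma(b)=\operatorname{diag}(b)-bb^\top$. For $r=\beta\sqrt j\le1$, set

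$$X_{t,j}=b_{t-j}+\beta\,\Sigma(b_{t-j})\sum_{i=t-j+1}^t\zeta_i.$$

Then

$$\mathbb E|b_{t,j}-X_{t,j}|\le Cr^2.\tag{13}$$

To verify this, expand (11). Each filter increment is the martingale difference $\beta\Sigma(b)\zeta_i$ plus a remainder bounded by $C\beta^2+C\beta\mathbf 1\{Y_i\ne\zeta_i\}$. Over at most $j$ steps, the summed remainders have $L^1$ norm $O(r^2)$ and $L^2$ norm $O(r)$. At each step, the filter is consequently within $O(r)$ of $b_{t-j}$ in $L^2$. Since $\Sigma$ is Lipschitz, freezing it at $b_{t-j}$ changes the martingale by $O(\beta\sqrt j\,r)=O(r^2)$ in $L^2$. This proves (13).

### B.3 Proof of Theorem 2

Let $[x]_r$ be the cube of the side-$r$ grid containing coordinates $1,\dots,D$ of $x$. An integer vector whose expected norm is at most $s$ has entropy at most $C\ln(2+s)$. Hence

$$H([X]_r\mid[X']_r)\le C\ln\big(2+\mathbb E|X-X'|/r\big).\tag{14}$$

If $r/r'$ is an integer, the grids are nested. For any random variable $S$, it follows that

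$$H([X]_{r'})-H([X]_r)\ge H([X]_{r'}\mid S)-H([X]_r\mid S).\tag{15}$$

*Step 1 (scales above $\beta$).* Fix $1\le i<k$. Put $r=M^{-i}$, $j=r^2/\beta^2$, $X=X_{t,j}$ and $S=S_{t-j}$. Lemma 5 and (13) give

$$\overline{\mathbb E|b_t-X|}\le C(r/N+r^2)\le Cr/M.$$

Since $\mathbb E|X-b_{t-j}|\le Cr$, inequality (14) also gives $H([X]_r\mid S)\le C$.

Condition on $S$, and write $b=b_{t-j}$. On the subspace $y_0=-D^{-1}\sum_{z\ge1}y_z$,

$$y^\top\Sigma(b)y\ge b_{\min}\min_s|y-s\mathbf 1|^2\ge c\,b_{\min}|y|^2.$$

If $X$ lies in a specified cube of side $r/M\ge\beta$, each coordinate of $\sum\zeta_i$ is therefore confined to an interval of length $Cr/(M\beta b_{\min})$.

The $D$ free coordinates are independent of one another and of $S$. Each is a sum of $j$ independent bounded variables of variance at least $1/3$. By the Berry–Esseen inequality, it falls in an interval of length $s\ge1$ with probability at most $Cs/\sqrt j$. Every cube thus has conditional probability at most $(C/(Mb_{\min}))^D$. By (12),

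$$H([X]_{r/M}\mid S)\ge D\ln M-C.$$

Apply (15), and transfer the result to $b_t$ using (14) at both scales and Jensen's inequality. This yields

$$\overline{H([b_t]_{r/M})-H([b_t]_r)}\ge D\ln M-C.\tag{16}$$

*Step 2 (scales below $\beta$).* Take $X=b_{t,1}$ and $S=S_{t-1}$. Lemma 5 gives $\overline{\mathbb E|b_t-X|}\le C\beta/N$. By (11), $H([X]_\beta\mid S)\le C$.

The Bayes step changes the log odds of $z$ against $0$ by $\ln(1+\beta y_z)-\ln(1+\beta y_0)$. This is $\beta(y_z-y_0)$ plus a function of $y$ with Lipschitz constant $O(\beta^2)$. Also $b^+_{\min}\ge b_{\min}/2$. Two symbols $y,y'$ therefore produce beliefs at distance at least $c\beta b_{\min}|y-y'|$.

A cube of side $\beta/N$ consequently receives at most $(C/b_{\min})^D$ symbols, each of conditional probability at most $2N^{-D}$. As in Step 1,

$$\overline{H([b_t]_{\beta/N})-H([b_t]_\beta)}\ge D\ln N-C.\tag{17}$$

*Step 3 (summation).* Add (16) over $i=1,\dots,k-1$ and add (17). Since $H(b_t)\le\ln K$,

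$$\ln K\ge D\ln N+D\ln(1/\beta)-C(k+\ln M).$$

Our choices give $k+\ln M\le C\sqrt{\ln\ell}$ and

$$\ln(1/\beta)\ge\tfrac12\ln\ell-2\ln M-\tfrac12\ln\ln(1/\Delta).$$

Convert to bits and subtract the oracle bound in Lemma 4(a). This proves (2). □

## C Proofs for Deterministic Automata

### C.1 Proof of Theorem 3

Use the construction of Appendix A with $\eta=c_D/\ell$, where $c_D\le1/24$ will be chosen small. Include in $\mathcal C$ the equal mixture $z_*$ of the center of $\mathcal M_\ell$ and the uniform law. By (4), $V(p,z_*)\le C$ on $\mathcal M_\ell$. For a distribution $x$ on $\mathcal C$, write $V(p,x)$ and $d_0(p,x)$ for the corresponding averages over $x$.

*Step 1 (a narrow tree).* Fix a depth $m$. For each $a\in\mathcal C$, we label words $w$ by distributions $x_w$ on $\mathcal C$. The root has label $\delta_a$ and is declared *active*.

Suppose the active words of depth $j<m$ have been constructed. Give their children $u=wy$ the provisional labels $\tilde x_u=x_wR_y$. Consider all families of distributions $(x_u)$ on these children satisfying

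$$\sum_up(u)\big[V(p^u,x_u)-V(p^u,\tilde x_u)\big]=0\qquad\text{for all }p\in\mathcal M.\tag{18}$$

Here $p^u$ is the conditional law of the $\ell$ symbols following $u$, and terms with $p(u)=0$ vanish. The entropy terms cancel, so the left side is linear in $p$. Condition (18) thus amounts to at most $D+1$ affine equations in the labels.

Choose an extreme point of this nonempty polytope. At most $D+1$ of its labels are not point masses. Otherwise there would be $D+2$ independent directions in which labels can move both ways, and a nonzero combination of them would preserve the equations. Declare the children whose labels are not point masses active, and continue.

*Step 2 (the automaton).* The states are the pairs $(a,w)$ with $w$ active and $|w|<m$. There are at most $(D+1)m|\mathcal C|$ of them. In state $(a,w)$, announce the $x_w$-average of the codewords' first marginals. By convexity, the conditional excess loss is at most $d_0(p_t,x_w)$.

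On reading $y$, move as follows.

- If $x_{wy}=\delta_{a'}$, go to the root of $a'$.
- If $wy$ is active and $|wy|<m$, go to $(a,wy)$.
- Otherwise declare an *overflow* and go to the root of a codeword $a_*$ specified below.

Consider a passage from a root $a$ at time $\sigma$ to the next root at time $\sigma'\le\sigma+m$. At each depth, average (9) over the active labels. Then use (18), with $p=p_\sigma$, to replace the provisional labels by the chosen ones. Induction on the depth gives

$$\mathbb E\Big[\sum_{t=\sigma}^{\sigma'-1}\big(d_0(p_t,x_{Y_{\sigma+1}^t})-G_t\big)+V\big(p_{\sigma'},x_{Y_{\sigma+1}^{\sigma'}}\big)\,\Big|\,\mathcal F_\sigma\Big]\le V(p_\sigma,a).$$

Sum over successive passages. All terms are bounded, and $V\ge0$. The long-run excess is therefore at most $\mathbb EG_0$ plus the long-run average of

$$\mathbb E\big[\mathbf 1\{\text{overflow at }t\}\,V(p_t,a_*)\big].\tag{19}$$

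By (10), $\mathbb EG_0\le14c_D\Delta$. We bound (19) in two ways.

*Step 3 (rare overflows).* If $\lambda<\infty$, take $a_*=z_*$. A passage overflows on at most $D+1$ words of length $m$, so it does so with conditional probability at most $(D+1)2^{-\lfloor m/\lambda\rfloor}$. Some $m\le C\lambda\ln(1/\Delta)$ makes the average of (19) at most $\Delta/2$.

*Step 4 (overflows with a known window).* Alternatively, take $m=\ell$. At an overflow, the transition determines the last $\ell$ symbols. Let $q$ be the law of the next $\ell$ symbols generated by $\omega$ from that window. Then

$$\mathrm{KL}(p_t\|q)=\mathbb E\Big[\sum_{j=0}^{\ell-1}\kappa_{t+j}\,\Big|\,\mathcal F_t\Big].\tag{20}$$

Let $\hat q$ minimize $\mathrm{KL}(\cdot\|q)$ over $\mathcal M_\ell$. The Pythagorean inequality for convex sets (Csiszár, 1975) states that

$$\mathrm{KL}(p\|\hat q)+\mathrm{KL}(\hat q\|q)\le\mathrm{KL}(p\|q)\qquad\text{for all }p\in\mathcal M_\ell.$$

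Let $a_*$ be a codeword satisfying (6) for $\hat q$, and put $b=2(D+1)$. We claim that

$$\mathrm{KL}(p\|a_*)\le2\mathrm{KL}(p\|\hat q)+C\rho^2(p,a_*).$$

To see this, write divergence as a sum of the nonnegative terms $\varphi(x,z)=x\ln(x/z)-x+z$. Let $x,y,z$ be corresponding coordinates of $p,\hat q,a_*$, so that $y\le bz$. If $x\le e^2b^2z$, then $\varphi(x,z)\le(x-z)^2/z\le C(\sqrt x-\sqrt z)^2$. Otherwise $\ln(x/y)-1\ge\frac12\ln(x/z)$, and $\varphi(x,z)\le2\varphi(x,y)$. This proves the claim.

Together with (3), (6), (7) and the triangle inequality for $\rho$, the claim gives

$$V(p_t,a_*)\le C\big[\mathrm{KL}(p_t\|q)+\eta(\psi(p_t)+\ell\Delta)\big].$$

Overflow at time $t$ is $\mathcal F_t$-measurable, and overflows are at least $\ell$ steps apart. The sums in (20) belonging to different overflows are therefore disjoint. The average of (19) is at most

$$C(\mathbb E\kappa_0+2\eta\ell\Delta)\le Cc_D\Delta,$$

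with $C$ independent of $c_D$.

For sufficiently small $c_D$, either construction has excess loss at most $\Delta$. Choose the one with smaller $m$ and apply (5). □

### C.2 Proof of Proposition 1

Fix a large integer $n$. In hidden state 1, emit $0$ and move to state 2 with probability $1/n$. In state 2, with probability $1/n$ emit $1$ and return to state 1; otherwise emit $0$ and remain. This is a renewal process with mean gap $2n$. After $j$ zeros since the last $1$, the probability of a $1$ is

$$\frac1n\cdot\frac j{n-1+j}.$$

It is at most $3/(4n)$ for $n\le j<2n$, and at least $4/(5n)$ for $j\ge4n$.

Consider a deterministic time-invariant automaton with at most $n$ states, and condition on its state at a renewal. From age $n$ onward, its forecasts on zeros are periodic with period at most $n$. Choose a multiple $s\in[3n,4n]$ of the period.

For each $n\le j<2n$, the automaton gives the same forecast at ages $j$ and $j+s$. The true forecasts at these ages are at squared Hellinger distance at least $c/n$. Both ages are reached with probability at least $(1-1/n)^{6n}\ge c$. The expected excess per gap is thus bounded below by a constant, so the long-run excess is at least $c_1/n$. With $\Delta=c_1/(2n)$, we obtain $B_{\rm det}(\Delta)>\log_2n$.

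By convexity, the next-symbol divergence between two beliefs is at most $1/n$ times their divergence. The latter does not increase in expectation under filtering. A cover of the belief interval to divergence $c_1/2$ therefore gives $B_{\rm rep}(\Delta)\le C$. Corollary 1 supplies the bound on $B^\star$. □

## D Proofs for Fixed Processes

Constants in this appendix may depend on the process.

**Lemma 6 (Logarithmic context suffices).** For a stationary finite-alphabet process of finite predictive dimension, there is $\vartheta<1$ such that $h_j-h\le C\vartheta^j$.

*Proof.* Write $P(w)$ for the stationary probability of a word, and define the measure $P_u$ by $P_u(v)=P(uv)$. These measures span a subspace $E$ of the linear span of $\mathcal M$. By martingale convergence, $p_0\in E$ almost surely. If $\dim E=1$, the symbols are independent and there is nothing to prove.

Define $T_w$ on $E$ by $(T_w\mu)(v)=\mu(wv)$. Choose words $u_i$ for which the $P_{u_i}$ form a basis of $E$, and words $v_k$ whose evaluations form a basis of its dual. Up to fixed invertible matrices, $T_w$ is represented by $[P(u_iwv_k)]_{i,k}$. In particular, $\|T_w\|\le CP(w)$.

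For $W=Y_1^j$ and fixed $u,v$, stationarity and martingale convergence give

$$\frac{P(uWv)}{P(W)}-\frac{P(uW)}{P(W)}\frac{P(Wv)}{P(W)}\longrightarrow0\quad\text{in }L^1.$$

The bounded random matrix $T_W/P(W)$ therefore has all its $2\times2$ minors tending to zero in probability. It follows that

$$s_j:=\sum_{|w|=j}\|\wedge^2T_w\|^{1/2}\longrightarrow0.$$

Since $s_{i+j}\le s_is_j$, the convergence is exponential.

For a probability measure $p\in E$,

$$|p(wy)P(w)-p(w)P(wy)|\le C\|\wedge^2T_w\|\le CP(w)\|\wedge^2T_w\|^{1/2}.$$

Divide by $P(w)$, sum over $y$ and over words of length $j$ with positive probability, and average over $p=p_0$. The expected total-variation distance between the infinite-past forecast and the length-$j$ window forecast is at most $Cs_j$. Entropy on a finite alphabet is Hölder continuous of order $1/2$, so $h_j-h\le C\sqrt{s_j}$. □

*Proof of Theorem 4.* By Lemma 6, we can choose $2\le\ell=O(\ln(1/\Delta))$ with

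$$\sum_{j\ge\ell}(h_j-h)\le c_D\Delta.$$

Theorems 1 and 3 give

$$B_{\rm rep}\le B^\star\le B_{\rm det}\le B_{\rm rep}+O(\ln\ln(1/\Delta)).$$

A feature admissible for $B_{\rm feat}(\Delta)$ has distortion at most $\Delta$ at every horizon. Hence $B_{\rm rep}\le B_{\rm feat}$.

Conversely, apply Lemma 2 to a codebook attaining $B_\ell(\Delta)$, with $r=\ell\Delta$ and $\eta=1/(4\ell)$. Let $S$ be the refined codeword nearest to $p_0$ in divergence. Then

$$I(Y_{-\infty}^0;Y_1^\infty\mid S)\le\mathbb E\,\mathrm{KL}_\ell(p_0\|S)+\sum_{j\ge\ell}\big[H(Y_{j+1}\mid S,Y_1^j)-h\big]\le\frac\Delta2+c_D\Delta\le\Delta.$$

By (5), $B_{\rm feat}\le B_{\rm rep}+O(\ln\ln(1/\Delta))$. □
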